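# Implications of d-Separation for Variable Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The d-separation criterion tells which conditional independencies are guaranteed by the structure of a Bayesian network. When independencies are stated between groups of variables, neither the network nor its number of nodes need be known, so their consequences cannot be found by enumerating networks. We show that the implication problem is nevertheless decidable and that it is PSPACE-complete. This covers all inference rules for d-separation whose symbols stand for disjoint sets of nodes or for single nodes. The smallest network that explains a list of statements can be exponentially large. If the group sizes are given, deciding whether an explanation exists is NP-complete for sizes written in unary and NEXP-complete for sizes written in binary. We also show that there are doubly exponentially many Markov equivalence classes over groups. Finally, we present a sound and complete algorithm for inferring pairwise causal relations between groups of unknown size. It needs neither faithfulness nor acyclicity at the group level, and it allows hidden variables.

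## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG). It encodes conditional independencies, which can be read from the graph by d-separation. Constraint-based learning goes in the opposite direction: it starts from observed independencies and dependencies and reasons about the graphs that could have produced them.

Two questions underlie such reasoning. The *explanation problem* asks whether some DAG agrees with a given list of statements. The *implication problem* asks whether a further statement holds in every DAG that agrees with the list. If the nodes are known and the list is complete, an explanation can be constructed efficiently [16, 22]. If the nodes are known and the list is partial, one can still search through finitely many graphs [12].

Often the nodes are not known. A brain region, a climate index or a gene pathway is a group of variables, and a study may report only which groups are independent given which others. The same situation arises with inference rules. Pearl's axioms for d-separation [19] are stated for arbitrary sets of nodes, so a counterexample to a proposed rule may use sets of any size. Treating each group as one node gives wrong answers, because the independencies between groups need not be those of any DAG [18]. To our knowledge, no decision procedure has been known for this setting, and no bound on the size of a counterexample. For arbitrary distributions, the corresponding implication problem is undecidable [13, 14].

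We settle both problems. First, we construct a finite canonical graph from which all consequences of a list can be read (Section 3.1). This gives an algorithm that uses polynomial space. Then we show that d-separation statements can simulate reversible computations. Both problems are therefore PSPACE-complete, and exponentially large groups can be necessary (Section 3.2). We also determine the complexity when the group sizes are known (Section 3.3).

Next, we turn to learning. We show that no family of graphs with one node per group and finitely many edge types can represent all groupwise independence models (Section 4.1). Finally, we give an algorithm that decides, for any two groups, whether the first causes the second in all, some or none of the explanations (Section 4.2).

### 1.1 Related Work

Geiger and Pearl [8] characterized the consequences of lists in which each variable is independent of its predecessors given its parents. Our lists are arbitrary. Geiger [7] and Li [15] gave negative results on characterizing d-separation by axioms. Those results do not tell whether the validity of a given rule can be decided.

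Parviainen and Kaski [18] showed that DAG models are not closed under grouping, and studied learning under the assumption that a DAG on the groups is nevertheless exact. Wahl, Ninad and Runge [23] analyzed when faithfulness passes from variables to groups. Anand et al. [2, 3] studied causal inference and discovery when the graph on the groups is acyclic. We assume faithfulness and acyclicity only for the individual variables.

Yvernes et al. [24] allow cycles between groups. They show that, when the graph on the groups is given, three variables per group suffice to exhibit any possible d-connection. We will see that no constant suffices when the given information consists of independencies.

Markov equivalence can be tested in polynomial time for ancestral graphs [1, 20] and for directed cyclic graphs [5]. For groups it turns out to be coNP-complete.

Our proofs use three known devices. The first is to place node-disjoint copies of paths inside the same groups, which Parviainen and Kaski [18] used to show that a group DAG cannot exclude reverse causation. It is a graphical counterpart of the product construction in [8]. The second is to treat d-connection as reachability between pairs of a node and a direction [9, 21]. The third is the latest appearance record from automata theory [10].

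## 2 Preliminaries

### 2.1 d-Separation

A *walk* in a directed graph is a sequence of steps, each of which traverses an arc *forward* or *backward*. Nodes and arcs may repeat. A *path* is a walk without repeated nodes. An interior occurrence of a node is a *collider* if it is entered by a forward step and left by a backward step. All other interior occurrences are *non-colliders*. A walk is *$Z$-open* if all its colliders are in $Z$ and none of its non-colliders is. Every node counts as its own ancestor.

We will use the following standard equivalence.

**Lemma 1** (see [9, 21]). *For disjoint node sets $X,Y,Z$ of a DAG, the following are equivalent.*

1. *There is a path from $X$ to $Y$ whose colliders are ancestors of $Z$ and whose non-colliders are outside $Z$.*
2. *There is a walk from $X$ to $Y$ with the same two properties.*
3. *There is a $Z$-open walk from $X$ to $Y$.*

If these conditions fail, then $X$ and $Y$ are *d-separated* by $Z$. We write $X\perp Y\mid Z$, or $X\perp Y$ if $Z$ is empty.

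### 2.2 Variable Groups

A *grouped graph* is a finite directed graph in which every node belongs to exactly one of $k$ groups. We identify a set of groups with the set of their nodes. Groups may be empty. This is immaterial, because adding isolated nodes changes none of the statements below.

**Definition 2** (Query and witness). A *separation query* $(X,Y\mid Z)$ consists of disjoint sets of groups. Its *witnesses* are the $Z$-open walks from $X$ to $Y$. A *causal query* $X\leadsto Y$ consists of two disjoint sets of groups. Its witnesses are the walks from $X$ to $Y$ that have only forward steps.

Thus $X\perp Y\mid Z$ says that $(X,Y\mid Z)$ has no witness. We say that $X$ *causes* $Y$ if $X\leadsto Y$ has a witness.

**Definition 3** (Specification and explanation). A *specification* consists of a list of groups, a list of *forbidden* queries and a list of *demanded* queries. Some groups may be declared *scalar*. An *explanation* is a grouped DAG in which every demanded query has a witness, no forbidden query has one, and every scalar group has exactly one node.

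Hidden variables are modeled by a group that appears in no query. Selection variables are modeled by a group that appears in every conditioning set. Every DAG has a faithful distribution, that is, one whose independencies are exactly its d-separations [17]. Hence a list of groupwise independencies and dependencies has an explanation if and only if it holds in some distribution that is faithful to a DAG on the individual variables.

A *rule* is a Boolean combination of separation and causal statements. It is *valid* if it holds in every grouped DAG that respects the scalar groups. For example,

$$(a\perp b)\wedge(a\perp b\mid c)\ \Rightarrow\ (a\perp c)\vee(c\perp b)$$

is valid when $c$ is scalar [19]. It fails for $c=\{c_1,c_2\}$ with arcs $a\to c_1$ and $b\to c_2$.

A *homomorphism* between grouped graphs maps nodes to nodes of the same group and arcs to arcs. A *strand* is a grouped DAG whose underlying undirected graph is a path. When a grouped graph is a node-disjoint union of graphs on the same groups, we call these graphs its *layers*.

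**Lemma 4.** *A homomorphism maps each witness of a query to a witness of the same query. A query has a witness in a union of layers if and only if it has one in some layer.*

*Proof.* Whether a walk is a witness depends only on the groups of its nodes and the directions of its steps. A homomorphism preserves both. A walk cannot leave its layer. ∎

## 3 Groupwise Implications

In this section we determine the complexity of the explanation and implication problems. The group sizes are unrestricted, apart from the scalar groups, until Section 3.3.

### 3.1 A Canonical Graph

The idea is to record, for every node and every forbidden query, how a partial witness could arrive at the node. Nodes with the same record can then be merged.

We give each position of a walk a *mark*. The mark is $\downarrow$ after a forward step. It is $\uparrow$ at the start and after a backward step.

Suppose that there are $\ell$ scalar groups and $m$ forbidden queries. Let $X_a,Y_a,Z_a$ be the sets of the $a$th forbidden query, where $Z_a=\emptyset$ if the query is causal. A *type* $v$ consists of a group, a *rank* $r(v)\in\{0,\dots,2\ell\}$ and sets $R_1(v),\dots,R_m(v)\subseteq\{\uparrow,\downarrow\}$. For every $a$ it must satisfy

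- **(T)** if $v\in X_a$ then $\uparrow\,\in R_a(v)$, and if $v\in Y_a$ then $R_a(v)=\emptyset$.

An arc $u\to v$ between types is *permitted* if $r(u)\le r(v)$ and, for every $a$,

- **(A1)** if $u\notin Z_a$ and $R_a(u)\neq\emptyset$, then $\downarrow\,\in R_a(v)$;
- **(A2)** if $v\in Z_a$ and $\downarrow\,\in R_a(v)$, or if $v\notin Z_a$ and $\uparrow\,\in R_a(v)$, then $\uparrow\,\in R_a(u)$.

Condition (A2) is imposed only for separation queries.

**Definition 5** (Canonical graph). Let $\theta$ choose one type for each scalar group so that the chosen ranks are odd and distinct. The nodes of the *canonical graph* $K_\theta$ are the chosen types and all types of even rank in the other groups. Its arcs are all permitted arcs except loops at the chosen types.

The graph $K_\theta$ has at most $k(\ell+1)4^m$ nodes. It usually has cycles and loops.

**Lemma 6.** *No forbidden query has a witness in $K_\theta$. Every explanation has a homomorphism into some $K_\theta$.*

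*Proof.* Suppose that the $a$th forbidden query has a witness in $K_\theta$. We claim that the mark at each position belongs to $R_a$ of the node at that position. At the start this follows from (T).

A forward step leaves either the start node or a non-collider. That node is outside $Z_a$, so (A1) gives the claim at the next position. A backward step leaves either a collider, which is in $Z_a$ and has mark $\downarrow$, or a node outside $Z_a$ with mark $\uparrow$. In both cases (A2) gives the claim. At the last position the claim contradicts (T).

Now let $G$ be an explanation. For a node $v$, let $R_a(v)$ be the set of final marks of the $Z_a$-open walks from $X_a$ to $v$. Walks with no steps are included, and for a causal query only forward steps are allowed. Condition (T) holds because the query has no witness. Conditions (A1) and (A2) hold for every arc of $G$, because they describe ways of extending such a walk by one step.

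To assign ranks, fix a topological order of $G$. Give the scalar nodes the ranks $1,3,\dots,2\ell-1$ in this order. Give every other node twice the number of scalar nodes that precede it. Ranks do not decrease along arcs. Mapping each node to its type is therefore a homomorphism into $K_\theta$, where $\theta$ consists of the types of the scalar nodes. ∎

**Theorem 7.** *A specification has an explanation if and only if, for some $\theta$, every demanded query has a witness in $K_\theta$. In that case it has an explanation with at most $\ell+2dk(\ell+1)4^m$ nodes, where $d$ is the number of demanded queries.*

*Proof.* Necessity follows from Lemmas 4 and 6.

For sufficiency, choose a shortest witness in $K_\theta$ for each demanded query. No node occurs twice on it with the same mark, since the part between the two occurrences could be removed. Thus it has at most $2k(\ell+1)4^m$ positions.

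We build a graph $G$ from these walks. It has one node for each scalar group, shared by all the walks, and a new node for every occurrence of any other type. For each step we add the corresponding arc. Every demanded query then has a witness in $G$. Mapping each node to its type is a homomorphism into $K_\theta$, so by Lemmas 4 and 6 no forbidden query has a witness in $G$.

It remains to show that $G$ is acyclic. All nodes of a directed cycle would have the same rank. An odd rank belongs to only one node, which has no loop. The nodes of even rank are the new nodes, and they induce a disjoint union of strands. Hence there is no directed cycle. ∎

If no group is scalar, there is only one canonical graph. The statements implied by a list of independencies are then exactly those whose queries have no witness in this graph.

### 3.2 Hardness

Next, we show that the exponential dependence on $m$ cannot be avoided. We will make a path through the groups spell out a computation.

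A *switch system* has a finite set of Boolean *registers*. A *configuration* assigns a value to every register. A *move* $o$ consists of two different assignments $o^-$ and $o^+$ to the same subset of the registers. When a configuration agrees with one of them, the move may overwrite it with the other. The system has an initial configuration and one or more *goals*, which are partial assignments. A *run* is a sequence of moves from the initial configuration to a configuration that agrees with a goal.

We associate a set $L$ of *letters* with the system.

- The letter $s$ *asserts* the initial value of every register.
- For each goal, a *final letter* asserts the values in that goal.
- For each move $o$, letters $o^-$ and $o^+$ assert the values in its two assignments, and a letter $o^0$ asserts nothing.

Let $A_j^b$ be the set of letters that assert value $b$ for register $j$. Let $M_j$ be the set of letters $o^0$ such that $o$ changes register $j$. We use the letters as groups, and let $\Sigma$ consist of the statements

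$$A_j^0\perp A_j^1\mid M_j\qquad\text{for every register } j, \tag{1}$$

$$o^0\perp L\setminus\{o^-,o^0,o^+\}\mid\{o^-,o^+\}\qquad\text{for every move } o. \tag{2}$$

A word over $L$ is *legal* if it begins with $s$, ends with a final letter and satisfies the following condition: for every statement $X\perp Y\mid Z$ in $\Sigma$, a letter of $Z$ occurs between any occurrence of a letter of $X$ and any occurrence of a letter of $Y$.

**Lemma 8.** *Every run gives a legal word. Conversely, consider a legal word, and let $c_i$ give each register the value last asserted for it at or before position $i$. If $c_i\neq c_{i-1}$, then position $i-1$ carries a letter $o^0$, and the move $o$ takes $c_{i-1}$ to $c_i$. In particular, the word describes a run.*

*Proof.* Given a run, write $s$, then $o^-o^0o^+$ or $o^+o^0o^-$ for each move according to its direction, and then the final letter. Every letter asserts only values that the registers hold at that point. A register $j$ changes only across a letter of $M_j$, and each $o^0$ stands between $o^-$ and $o^+$. So the word is legal.

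Conversely, suppose that register $j$ changes at position $i$. Let $i'$ be the previous position that asserts a value for $j$. By (1), some $o^0\in M_j$ occurs between $i'$ and $i$. By (2), the maximal block of letters $o^0$ containing this occurrence has a letter from $\{o^-,o^+\}$ on each side. Both of these letters assert a value for $j$, so their positions are $i'$ and $i$. They assert different values, so one is $o^-$ and the other is $o^+$. The configuration $c_{i-1}=c_{i'}$ agrees with the first, and $c_i$ is obtained by overwriting it with the second. ∎

**Theorem 9.** *Deciding whether a specification has an explanation is PSPACE-complete, and so is deciding whether a rule is valid. Hardness holds already for implications $\Sigma\Rightarrow s\perp t$ in which every premise has one group on each side and at most three groups in its conditioning set.*

*Proof.* A type has polynomial length, and we can check in polynomial time whether an arc is permitted. We can therefore guess $\theta$ and then guess the witnesses of Theorem 7 one step at a time, using polynomial space. To refute a rule, we first guess truth values for its statements that make it false. Savitch's theorem and closure under complement put both problems in PSPACE.

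For hardness, take a switch system with one final letter $t$. We claim that $\Sigma$ implies $s\perp t$ if and only if the system has no run.

If there is a run, take a directed path whose nodes belong, in order, to the letters of the corresponding legal word. Two nodes of a directed path are d-separated exactly when a conditioned node lies between them. So $\Sigma$ holds and $s\perp t$ fails.

Conversely, let a grouped DAG satisfy $\Sigma$ but not $s\perp t$. By Lemma 1 it has a path from $s$ to $t$ without colliders. Write down the groups along this path, omitting any that are not in $L$. A subpath with no interior node in $Z$ is $Z$-open, so the word is legal. By Lemma 8 there is a run. This proves the claim, also in the presence of hidden variables.

Now consider the sliding token problem. We are given two independent sets of an undirected graph. We ask whether the first can be transformed into the second by moving one token at a time along an edge, keeping the set independent. This problem is PSPACE-complete for graphs of maximum degree three [4, 11].

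Use one register per vertex. For each edge $uv$, use a move on $u$, $v$ and all their neighbors, in which $o^-$ sets only $u$ to one and $o^+$ sets only $v$ to one. The runs are exactly the solutions of the token problem, and $|M_j|\le 3$. Finally, $X\perp Y\mid Z$ is equivalent to the conjunction of $x\perp y\mid Z$ over the groups $x\in X$ and $y\in Y$. ∎

The same construction forces large groups.

**Theorem 10.** *For every $n\ge1$ there is a specification with $3n+2$ groups, $2n$ independencies and one dependency that has an explanation, and in which every explanation has a group of at least $2^{n-1}$ nodes.*

*Proof.* Let $n$ registers hold a binary number, which is initially $0$ and has goal $2^n-1$. For $i=1,\dots,n$, let the move $o_i$ exchange the patterns $01\cdots1$ and $10\cdots0$ on the lowest $i$ bits. Take the independencies $\Sigma$ and demand $(s,t\mid\emptyset)$. A run exists, and hence so does an explanation.

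Each move changes the number by one. Every run therefore uses $o_1$ at least once for each of the $2^{n-1}$ even numbers. As in the previous proof, every explanation contains a path that spells a legal word. By Lemma 8, this path has at least $2^{n-1}$ nodes in the group $o_1^0$. ∎

### 3.3 Known Group Sizes

So far, each witness could use nodes of its own. If the group sizes are fixed, different witnesses may have to share nodes. This changes the complexity, as stated below. The proof is in Appendix A.

**Theorem 11.** *Suppose that a specification also prescribes the size of every group. Deciding whether it has an explanation is NP-complete if the sizes are written in unary, and NEXP-complete if they are written in binary. Hardness holds with separation queries alone.*

## 4 Learning from Groupwise Independencies

We now study what can be learned from independence tests between groups. In this section no group is scalar and the sizes are unknown.

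### 4.1 Markov Equivalence

Two grouped DAGs are *Markov equivalent* if they satisfy the same separation statements between groups. Ancestral graphs describe what remains of a DAG model after marginalization and conditioning [20], and one might hope for similar graphs that describe grouping. The next theorem rules this out, because a fixed number of edge types gives only $2^{O(k^2)}$ graphs on $k$ nodes.

**Theorem 12.** *For $k\ge4$ groups there are at least $2^{2^{k-3}}$ Markov equivalence classes. Every deterministic algorithm that identifies the class needs at least $2^{k-3}$ independence tests in the worst case. Deciding whether two grouped DAGs are Markov equivalent is coNP-complete.*

*Proof.* Call the groups $x,y,h,1,\dots,k-3$. Let $\varphi$ be a formula in conjunctive normal form on the variables $1,\dots,k-3$. We identify an assignment with the set of its true variables. Build $G_\varphi$ from the following layers.

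- For each pair of groups other than $\{x,y\}$, take one arc between them.
- Take the strand $x\to h\leftarrow y$.
- For each clause with variables $v_1,\dots,v_p$, take a strand through the groups $x,h,v_1,h,v_2,\dots,v_p,h,y$. All its arcs point forward, except that the arc following $v_i$ points backward when $v_i$ is negated in the clause.

The first layers exclude every separation except those between $x$ and $y$. The second layer connects $x$ and $y$ given $Z$ exactly when $h\in Z$. On the strand of a clause, the colliders are the negated variables. So this strand connects $x$ and $y$ given $Z$ exactly when $h\notin Z$ and $Z$ falsifies the clause. By Lemma 4, $x\perp y\mid Z$ holds if and only if $h\notin Z$ and $Z$ satisfies $\varphi$.

Different Boolean functions thus give different classes, which proves the first claim. A single test distinguishes the unsatisfiable function from at most one of the $2^{k-3}$ functions that have exactly one satisfying assignment. This proves the second claim.

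Finally, $G_\varphi$ is Markov equivalent to a complete DAG with one node per group if and only if $\varphi$ is unsatisfiable. Inequivalence is certified by one statement, which can be checked in polynomial time. ∎

### 4.2 Causal Conclusions

We first consider conclusions of the form "$i$ does not cause $j$". The next theorem shows that they can only come from marginal independence. It extends the path reversal argument of [18] to the case where no group DAG exists.

**Theorem 13.** *If $i\perp j$ fails in a grouped DAG $G$, then $i$ causes $j$ in some grouped DAG that is Markov equivalent to $G$.*

*Proof.* Take a path without colliders between $i$ and $j$. Add a new layer that visits the same groups in the same order, with all arcs directed from $i$ toward $j$. If a subpath of the new layer is d-connecting given $Z$, then it has no interior node in $Z$. The corresponding subpath in $G$ is then $Z$-open. So no separation is lost, and adding a layer creates none. ∎

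To find conclusions of the form "$i$ causes $j$", we search for an explanation in which $i\leadsto j$ is forbidden. If the results of all tests are listed, the canonical graph is doubly exponential in $k$. Algorithm 1 avoids it by building a strand one node at a time.

A state of the algorithm consists of a list $\pi$, a mark $e$ and two bits $\alpha$ and $\beta$. The list contains the groups visited so far, in the order of their last visits. The mark is that of the current position. The bit $\alpha$ tells whether the current node is a descendant of a node in $i$, and $\beta$ tells whether it is an ancestor of a node in $j$.

---

**Algorithm 1** FindStrand

**Input:** Forbidden separation queries $\mathcal F$, a demanded query $(X,Y\mid Z)$, and optionally distinct groups $i,j$.
**Output:** A strand, or failure.

1. For each $a\in X$, create the state with $\pi=(a)$, $e={\uparrow}$, $\alpha=[a=i]$ and $\beta=[a=j]$.
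2. Search breadth first from these states. From a state whose list ends in $c$, try each group $b$ and each direction of the next step.
   - (a) Reject a forward step if $c\in Z$. Reject a backward step unless $e={\downarrow}$ and $c\in Z$, or $e={\uparrow}$ and $c\notin Z$.
   - (b) For each $a$ in $\pi$, let $U_a$ be the set of groups after $a$ in $\pi$. Reject if some $(X',Y'\mid Z')\in\mathcal F$ has one of $a,b$ in $X'$, the other in $Y'$, and $Z'\cap U_a=Z\cap U_a$.
   - (c) The new $\alpha$ is true if $b=i$, or if $\alpha$ was true and the step is forward. The new $\beta$ is true if $b=j$, or if $\beta$ was true and the step is backward. Reject if $b=j$ and the new $\alpha$ is true, or if $b=i$ and the new $\beta$ is true.
   - (d) Move or append $b$ to the end of $\pi$, and update $e$.
3. If a state whose list ends in $Y$ is reached, return the strand that led to it. Otherwise report failure.

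If $i$ and $j$ are not given, the two bits and step (c) are omitted.

---

**Theorem 14.** *Consider a specification of length $N$ with $k$ groups and only separation queries. In time $k!\,N^{O(1)}$ one can decide whether it has an explanation and, if so, construct one. In the same time one can decide, for all distinct groups $i$ and $j$, whether $i$ causes $j$ in all, some or none of the explanations.*

*Proof.* Call a strand *suitable* for a demanded query if traversing it from end to end gives a witness of the query and it contains no witness of a forbidden query. An explanation exists if and only if every demanded query has a suitable strand. Indeed, suitable strands can be used as the layers of an explanation. Conversely, take a witness in an explanation and give each of its positions a node of its own. The resulting strand has a homomorphism into the explanation, so it is suitable by Lemma 4. The same argument applies when $i\leadsto j$ is also forbidden.

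We show that Algorithm 1 finds a suitable strand whenever there is one. Step (a) says exactly that the traversal is $Z$-open. So an interior node of the strand is a collider if and only if it is in $Z$. It follows that a subpath whose interior groups form the set $U$ is $Z'$-open if and only if $Z'\cap U=Z\cap U$.

Colliders of a strand have no children. By Lemma 1, a forbidden separation query therefore has a witness in the strand if and only if some subpath is a witness. If a subpath from a node of group $a$ to the new node is $Z'$-open, then so is the subpath from the last earlier node of group $a$. The interior groups of that subpath are $U_a$. Hence step (b) rejects exactly when the new node completes a forbidden witness.

A directed path in a strand runs either along the traversal or against it. Step (c) detects these two cases for $i\leadsto j$. All three tests depend only on the state, so the search is correct. There are fewer than $3\,k!$ lists and hence fewer than $24\,k!$ states.

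Running the algorithm for every demanded query decides whether an explanation exists. Suppose that it does. Then $i$ causes $j$ in all explanations if and only if the algorithm fails for some demanded query when $i$ and $j$ are given. By Theorem 13, $i$ causes $j$ in some explanation if and only if the specification still has an explanation when $(i,j\mid\emptyset)$ is also demanded. ∎

When all $\binom k2 2^{k-2}$ pairwise tests are listed, the running time is $N^{O(\log\log N)}$. In this case the condition on suitable strands characterizes the independence models that arise by grouping the variables of a DAG.

For short lists, causal inference is as hard as implication.

**Theorem 15.** *Deciding whether one group causes another in every explanation is PSPACE-complete, even for specifications that contain only separation queries and are known to have an explanation.*

*Proof.* Membership follows from Theorem 9. For hardness, take $\Sigma$, $s$ and $t$ from the proof of that theorem. Add a group $c$ and the statement $c\perp L\setminus\{s,t\}$, and demand $(s,t\mid c)$. The graph $s\to c\leftarrow t$ is always an explanation.

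If the switch system has a run, the directed path of its word is an explanation in which $s$ does not cause $c$.

If there is no run, every explanation satisfies $s\perp t$. A witness of $(s,t\mid c)$ must then have a collider. Let $v$ be the node just before its first collider. The node $v$ is not a collider, so it is not in $c$. It is a parent of a node in $c$, so by the added statement it is in $s$ or $t$. It is joined to $s$ by a walk without colliders, so it is not in $t$. Hence $s$ causes $c$. ∎

## 5 Discussion

We have shown that the consequences of d-separation statements between groups can always be computed, and we have determined the complexity of this task for both unknown and known group sizes. Faithfulness at the level of individual variables is thus enough to make conditional independence implication decidable. It is also enough for complete inference of pairwise causal relations between groups of unknown size, even though no graph on the groups need summarize the independencies.

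Theorems 7 and 10 show that the worst-case size of a smallest explanation is singly exponential in the number of statements. In terms of the number of groups there is a gap. Theorem 10 requires $2^{\Omega(k)}$ nodes, whereas the strands of Algorithm 1 may have on the order of $k!$ nodes. We do not know whether $2^{O(k)}$ nodes always suffice, or whether a complete list of tests can be processed in polynomial time.

Our results assume that the test outcomes are correct, and the hard instances are designed to simulate computations. Lists that come from data may have much smaller explanations, but they will also contain errors. Handling such errors is a separate problem that we have not addressed.

## Appendix A. Proof of Theorem 11

We reduce from square tiling. The input consists of a set of tiles, relations $H$ and $V$ on the tiles, a tile $u_0$ and an integer $n\ge 1$. The task is to decide whether a tile $\tau(x,y)$ can be assigned to each cell $(x,y)\in\{0,\dots,2^n-1\}^2$ so that $\tau(0,0)=u_0$, horizontally consecutive tiles are in $H$, and vertically consecutive tiles are in $V$. This problem is NP-complete when $2^n$ is written in unary and NEXP-complete when it is written in binary [6].

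We will use two switch systems, one for the rows and one for the columns. A bound on the size of one group will force them to read the same tiles.

The first system has *public* registers that hold $x$, $y$ and a current tile. It has further registers for a previous tile and a phase bit. Let $a=x+2^ny$. The moves are as follows.

- The *probe* exchanges phases $0$ and $1$ and involves no other register.
- There is an *advance* for each $i\in\{1,\dots,2n\}$ and all tiles $u',u,v$ such that $i>n$ or $(u,v)\in H$. In its first assignment, the lowest $i$ bits of $a$ are $01\cdots1$, the previous and current tiles are $u'$ and $u$, and the phase is $1$. In its second assignment, these bits are $10\cdots0$, the tiles are $u$ and $v$, and the phase is $0$.

Initially $a=0$, both tiles are $u_0$ and the phase is $0$. For each tile there is a goal with that current tile, $a=4^n-1$ and phase $1$. The *level* of a configuration is $2a$ plus its phase. Every move changes the level by exactly one. The second system is obtained by exchanging the roles of $x$ and $y$ and using $V$ in place of $H$.

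The letters of the two systems are distinct groups, except that the two probes share their middle letter, which we call $C$. For $p\in\{1,2\}$, let $\bar p=3-p$, and let $L_p$ be the set of letters of system $p$ other than $C$. We write $s_p$, $A^b_{j,p}$ and $M_{j,p}$ for the objects of Section 3.2 in system $p$. We add two groups $g_1$ and $g_2$, and require the following independencies for $p=1,2$.

- **(F1)** Statements (1) and (2) of system $p$, with $g_p$ added to each conditioning set.
- **(F2)** $s_p\perp L_{\bar p}\mid g_p$.
- **(F3)** $L_p\perp g_{\bar p}\mid\{C,g_p\}$.
- **(F4)** $A^0_{j,p}\perp A^1_{j,\bar p}\mid M_{j,1}\cup M_{j,2}\cup\{g_1,g_2\}$ for every public register $j$.

We demand that $s_p$ be d-connected to the set of final letters of system $p$ given $g_p$. The group $C$ has size $4^n$, and every other group has size $2\cdot4^n$.

**Lemma 16.** *If there is a tiling, then there is an explanation.*

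*Proof.* For each system, take the run that goes through the tiling with increasing level, and form the directed path of its word. Replace each part $o^-\to C\to o^+$ that comes from a probe by

$$o^-\to g_p\leftarrow C\to g_p\leftarrow o^+,$$

using two new nodes of $g_p$. Then identify the two nodes of $C$ that correspond to the same cell, and fill the groups to their sizes with isolated nodes. The nodes of $C$ have no parents, so the graph is acyclic. The only nodes with two parents are in $g_1$ and $g_2$, and they have no children. The two strands witness the demanded queries.

If $g_{\bar p}$ is not conditioned on, no d-connecting path has an interior node in $g_{\bar p}$. This gives (F2). It also confines the paths relevant to (F1) to strand $p$, where (F1) holds because the word is legal. Every path from $L_p$ to $g_{\bar p}$ has a non-collider in $C$, which gives (F3).

For (F4), label each node of the strands outside $M_{j,1}\cup M_{j,2}$ with the value of register $j$ at that point of the run. The two runs agree at the shared nodes, and adjacent labeled nodes have equal labels. Thus a path between nodes with different labels passes through $M_{j,1}\cup M_{j,2}$. It does so at a non-collider, and is therefore blocked. ∎

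**Lemma 17.** *If there is an explanation, then there is a tiling.*

*Proof.* Let $W_p$ be a $g_p$-open walk from $s_p$ to a final letter of system $p$. By (F2), it avoids $L_{\bar p}$. Omitting its nodes in $g_1$ and $g_2$ leaves a word over the letters of system $p$. This word is legal by (F1), so Lemma 8 applies. The *record* of an occurrence of $C$ is the content of the public registers at its position.

Fix a public register $j$ and an occurrence of $C$. On each side of the occurrence there is a nearest letter that asserts a value for $j$, because the first and last letters do so. No letter $o^0\in M_{j,p}$ lies between these two letters. Otherwise, by (2), all letters between them would equal $o^0$, whereas $C\notin M_{j,p}$. By (1), both letters therefore assert the recorded value of $j$. We call the two subwalks from the occurrence to these letters its *$j$-branches*.

We first show that two occurrences of the same node of $C$ on $W_p$ have the same record. The first occurrence is a non-collider, so one of its $j$-branches begins with a forward step. Join this branch to a $j$-branch of the second occurrence. The resulting walk is $(M_{j,p}\cup\{g_p\})$-open. By (F1), its ends assert the same value.

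The run passes from level $2a$ to level $2a+1$ for every $a$, so every cell appears in some record. Since $C$ has $4^n$ nodes, the records on $W_p$ give a bijection between the nodes of $C$ and the cells. They also give one tile $\tau_p(x,y)$ for each cell. The first move is a probe, so $\tau_p(0,0)=u_0$.

Next, we check that $\tau_1$ satisfies $H$. Let $a$ and $a+1$ be cells in the same row. Consider the first probe at $a+1$ and the last probe before it. Between them there are only advances, so the level stays in $\{2a+1,2a+2\}$, and the earlier probe is at $a$. These advances preserve the following property: the current tile at level $2a+1$, and the previous tile at level $2a+2$, equals $\tau_1(a)$. The last advance goes upward, and hence $(\tau_1(a),\tau_1(a+1))\in H$. In the same way, $\tau_2$ satisfies $V$.

It remains to prove that $\tau_1=\tau_2$. We begin by removing $g_{\bar p}$ from $W_p$. By (F3), the nearest letters on both sides of any occurrence of $g_{\bar p}$ are $C$. All occurrences in a maximal block of letters $C$ have the same record, so they are occurrences of one node $v$. For every such block, delete the closed subwalk between its first and last occurrence.

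If $v$ thereby becomes a collider, then the deleted subwalk began with a forward step. Since the graph is acyclic, that subwalk also had a backward step. Its first backward step left a collider, which is in $g_p$, so $v$ is an ancestor of $g_p$. Thus the shortened walk $W'_p$ avoids $L_{\bar p}$ and $g_{\bar p}$, all its colliders are ancestors of $g_p$, and none of its non-colliders is in $g_p$. The $j$-branches are shortened accordingly and keep their ends.

Finally, take a node $v$ of $C$ and a public register $j$. Choose a $j$-branch of an occurrence of $v$ on $W'_1$, taking one that begins with a forward step if possible. If this is not possible, then the occurrence is a collider, and $v$ is an ancestor of $g_1$. Join the chosen branch to a $j$-branch of $v$ on $W'_2$.

On the joined walk, every collider is an ancestor of $g_1$ or $g_2$, and no non-collider is in the conditioning set of (F4). By Lemma 1 and (F4), its ends assert the same value for $j$. So $v$ has the same record on both walks, and $\tau_1=\tau_2$ is a tiling. ∎

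*Proof of Theorem 11.* We can guess a DAG with the prescribed group sizes and check every query in time polynomial in its number of nodes. This gives membership in NP for unary sizes and in NEXP for binary sizes.

The specification above has polynomially many groups and queries in $n$ and the number of tiles, and its group sizes are at most $2\cdot4^n$. It can thus be written in polynomial time under the corresponding encoding of the tiling problem. Lemmas 16 and 17 give hardness in both cases. ∎
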